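# Noise Limits of Fixed Linear Acceleration Estimators in Sampled Time-Delayed Control with Only Position Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delayed control (TDC) of an Euler–Lagrange system needs an acceleration signal, which a position-only design must compute from noisy samples. This paper considers fixed linear estimators that use $N+1$ samples and are exact on quadratics. It determines how much white noise they can remove while the inner loop of sampled TDC stays stable for every nominal-to-true inertia ratio in $[\bar\mu/\kappa,\bar\mu]$, where $\kappa\ge2$. Fix $\bar\mu$ and let $N\to\infty$. The least-squares estimator has the smallest normalized variance, about $720N^{-5}$, but it is unstable once the ratio exceeds $3.8/N$. A stabilizing estimator with asymptotically the same variance exists if and only if $\kappa=o(N^{4/7}/\ln^4N)$. The order of the least variance is found for every $\kappa$, and it is $N^{-7/2}$ when all ratios in $(0,\bar\mu]$ must be tolerated. The least worst-case variance of the noise-induced acceleration in the closed inner loop is also found up to constants. It has order $N^{-5}\ln^{10}N$ for fixed $\kappa$. A single estimator attains both optimal orders.

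## Nomenclature

- $z$: backward shift, also used as a complex variable.
- $\mathbb D$, $\overline{\mathbb D}$: open and closed unit disc.
- $\zeta$: the distance $|1-z|$.
- $|\cdot|$: modulus or Euclidean norm.
- $\|G\|^2$: sum of the squared Taylor coefficients of $G(z)$.
- $c,C$: positive constants that may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

## I. Introduction

### A. Background and Motivation

TDC replaces the unknown dynamics of a mechanical system by the previous input minus a nominal inertia $\hat{\mathbf M}$ times the previous acceleration [1], [2]. Its classical requirement is $\|\mathbf M^{-1}\hat{\mathbf M}-\mathbf I\|<1$ in the operator norm. For one axis this reads $0<\mu<2$, where $\mu=\hat M/M$. Discrete-time stability criteria were developed in [3]. Accuracy improves with $\hat{\mathbf M}$, but differentiating the position twice amplifies noise, and the usual low-pass filter effectively lowers $\hat{\mathbf M}$ [4].

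Roy, Kar, Lee, Tsagarakis and Caldwell [5] proposed to escape this conflict with the algebraic differentiator of [6], which averages the position over a window. From a continuous-time analysis, they argued that this estimator attenuates noise without restricting $\hat{\mathbf M}$. This raises a quantitative question. Given a window and a range of inertias, how much noise can *any* estimator remove?

Earlier work treats noise and robust stability largely separately. Algebraic and least-squares differentiators are well understood as open-loop filters [7], [8], and optimal worst-case differentiators are studied in [9]. For digital disturbance observers with a first-order filter, Sariyildiz [10] derives design constraints from Bode's integral. The closest work mathematically is that of Dmitrishin, Khamitova, Korenovskyi and Stokolos [11]. They find the largest gain interval that a delayed feedback with a given number of taps can stabilize, but their loop has no integrator and no noise criterion. To the author's knowledge, no matching bounds on noise in terms of window length and inertia range were previously available.

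### B. Contributions

The results concern TDC with a zero-order hold and a fixed linear estimator that is exact on quadratics. Noise is measured in the inner loop, which decides stability under fast sampling (Lemma 1).

1. Theorem 1 bounds from below both the estimator variance and the closed-loop acceleration variance, for every stabilizing estimator. The bounds are governed by one number $\Omega$, which depends on the window, the nominal inertia and the inertia range.
2. Theorem 2 constructs an estimator that attains both bounds up to constants, provided $\Omega/N$ is below a constant. If $\Omega/N$ exceeds another constant, no stabilizing estimator exists.
3. Corollary 1 gives, for fixed $\bar\mu$ and long windows, the exact condition under which stability costs no estimator variance.

In the sampled setting, the aim of [5] is therefore not met by its degree-two estimator (Section II-C). A redesigned estimator meets it asymptotically, exactly when the inertia range is below the threshold of Corollary 1.

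Several tools are classical. Treating gain uncertainty by mapping a slit plane is due to Tannenbaum [12], and trading slope against phase goes back to Bode [13]. The lower bound uses an inequality of Rivlin [14]. The spectral factor in Lemma 4 is modelled on Kalman's return-difference identity [15].

### C. Organization

Section II formulates the problem, proves the lower bound, presents the estimator and compares it with existing ones. Section III analyses its stability and noise, and discusses the parameters. Section IV concludes.

## II. Estimator Design

### A. Sampled Time-Delayed Control and a New Lower Bound

Consider the system

$$\mathbf M(\mathbf q)\ddot{\mathbf q}+\mathbf f(t,\mathbf q,\dot{\mathbf q})=\boldsymbol\tau \tag{1}$$

with measurements $\mathbf y_k=\mathbf q(kh)+\boldsymbol\nu_k$ and tracking error $\mathbf e=\mathbf q-\mathbf q^d$. The input $\boldsymbol\tau_k$ is held on $[kh,(k+1)h)$ and is given by

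$$\begin{aligned}\boldsymbol\tau_k&=\boldsymbol\tau_{k-1}+\hat{\mathbf M}(\mathbf u_k-\hat{\mathbf a}_k),\\ \mathbf u_k&=\ddot{\mathbf q}^d_k-\mathbf K_1(\mathbf y_k-\mathbf q^d_k)-\mathbf K_2(\hat{\mathbf v}_k-\dot{\mathbf q}^d_k)+\Delta\mathbf u_k .\end{aligned} \tag{2}$$

Here $\hat{\mathbf a}=h^{-2}W(z)\mathbf y$ and $\hat{\mathbf v}=h^{-1}W_1(z)\mathbf y$, where $W$ and $W_1$ are real polynomials of degree at most $N\ge2$ that do not depend on $h$. The term $\Delta\mathbf u$ is an optional switching input. The velocity estimate is exact on affine signals. The acceleration estimate is exact on quadratics, which means

$$W(z)=\sum_{j=0}^Nw_jz^j=(1-z)^2K(z),\qquad K(1)=1. \tag{3}$$

An *estimator* is any such $W$.

A free scalar mass obeys $(1-z)^2q=\frac{h^2}{M}\frac{z(1+z)}2\tau$ at the sampling instants. Setting $u=0$ in (2) gives the *inner loop* $q=-T_\mu\nu$, where

$$F=\tfrac12z(1+z)K,\qquad P_\mu=1-z+\mu F,\qquad T_\mu=\mu F/P_\mu . \tag{4}$$

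Let $I=[\bar\mu/\kappa,\bar\mu]$ with $2\le\kappa\le\infty$, where $\kappa=\infty$ means $I=(0,\bar\mu]$. An estimator is *admissible* if $P_\mu$ has no zero in $\overline{\mathbb D}$ for any $\mu\in I$. It is *weakly admissible* if the same holds in $\mathbb D$.

The value of $\bar\mu$ is prescribed because it sets the accuracy. Following a load that drifts at rate $\dot f$ requires $u-\hat a=h\dot f/\hat M$ in steady state, whatever the estimator.

**Assumption 1.** The matrices $\hat{\mathbf M}$ and $\mathbf M(\mathbf q)$ are symmetric positive definite, $\mathbf M$ is $C^1$, and the eigenvalues of $\mathbf M^{-1}\hat{\mathbf M}$ lie in $I$. The function $\mathbf f$ is bounded and Lipschitz on $\mathbb R\times\mathcal K$ for every compact $\mathcal K$. The reference and its first three derivatives are bounded. The equation $\ddot{\mathbf e}+\mathbf K_2\dot{\mathbf e}+\mathbf K_1\mathbf e=\mathbf 0$ is exponentially stable.

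The following lemma connects the inner loop with the full system.

**Lemma 1.**

(i) *Let Assumption 1 hold, let $W$ be admissible, and let $\Delta\mathbf u=\mathbf 0$ and $|\boldsymbol\nu_k|\le\delta$. Start (2) at $k=N$. For every bounded set of initial states and start-up inputs there are $\eta_0,C_*>0$ with the following property. If $\eta_h:=h+\delta/h^2\le\eta_0$, then the solution is bounded and $\limsup_{t\to\infty}(|\mathbf e|+|\dot{\mathbf e}|)\le C_*\eta_h$.*

(ii) *Suppose that $P_\mu$ has a zero in $\mathbb D$. Apply a constant load $f$ at $t=0$ to the scalar mass $M=\hat M/\mu$, initially at rest with zero controller history, and let $q^d=\nu=0$. Suppose that $|\Delta u_k|\le\alpha(1+h\sum_{j\le k}|y_j|)$ for a constant $\alpha$. Then $q$ is unbounded for all small $h$ and large $|f|$.*

The growth condition in (ii) covers the Euler discretization of the adaptive switching law of [5].

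*Proof.* (i) Put $\mathbf u^\circ=\ddot{\mathbf q}^d-\mathbf K_1\mathbf e-\mathbf K_2\dot{\mathbf e}$, $\mathbf a_k=\ddot{\mathbf q}(kh^+)$ and $\boldsymbol\sigma_k=\mathbf a_k-\mathbf u^\circ(kh)$. Let $\mathcal K$ be a compact set containing the unit neighbourhood of all nominal error trajectories from the initial set.

Work on an interval on which $(\mathbf e,\dot{\mathbf e})\in\mathcal K$ and the past $|\boldsymbol\sigma_j|$ are at most $R$. There $\ddot{\mathbf q}$ and $\mathbf u^\circ$ vary by $O(h)$ between samples. Hence $\hat{\mathbf a}_k=(F\mathbf a)_k+O(\eta_h)$ and $\mathbf u_k=\mathbf u^\circ(kh)+O(\eta_h)$. At $t=kh$ the acceleration jumps by $\mathbf M^{-1}\hat{\mathbf M}(\mathbf u_k-\hat{\mathbf a}_k)$. Since $F(1)=1$,

$$\boldsymbol\sigma_k=\boldsymbol\sigma_{k-1}-\mathbf M(\mathbf q_k)^{-1}\hat{\mathbf M}\,(F\boldsymbol\sigma)_k+O(\eta_h).$$

The matrix $\mathbf M^{-1}\hat{\mathbf M}$ is diagonalizable with eigenvalues in $I$. The frozen companion matrices of this recursion therefore form a compact Schur stable family, and they change by $O(h)$ per step. A sequence from such a family with small enough increments is uniformly exponentially stable, with constants depending only on the family [16].

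Thus $|\boldsymbol\sigma_k|\le R_0\rho^k+O(\eta_h)$ for small $h$, where $R_0$ and $\rho<1$ do not depend on $R$. Take $R=R_0+1$. Between samples, $\ddot{\mathbf e}+\mathbf K_2\dot{\mathbf e}+\mathbf K_1\mathbf e=\boldsymbol\sigma_k+O(h)$. The transient $R_0\rho^k$ has time integral $O(h)$, so the error stays within $O(\eta_h)$ of its nominal trajectory. For small $\eta_h$ neither a priori bound is ever reached, which proves (i).

(ii) Suppose that $q$ is bounded. The generating functions $Q$ of $q_k$ and $\Delta$ of $\Delta u_k$ then converge in $\mathbb D$, and

$$\chi_hQ=\tfrac12h^2z(1+z)\,(\mu\Delta-f/M),$$

where $\chi_h=(1-z)^2P_\mu+O(h)$ is a polynomial with $\chi_h(0)=1$.

Choose a circle $|z|=\rho<1$ that encloses a zero of $P_\mu$ and passes through none. Let $\|\cdot\|_\rho$ be the $L^2$ norm on it. For small $h$ we have $\|Q\|_\rho\le Ch^2(\|\Delta\|_\rho+|f|)$, and Young's inequality gives $\|\Delta\|_\rho\le C(1+h\|Q\|_\rho)$. Therefore $\|\Delta\|_\rho\le C(1+h^3|f|)$.

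The polynomial $\chi_h$ has a zero $z_h\ne0$ that tends to the enclosed zero as $h\to0$. At that point $|f|=\hat M|\Delta(z_h)|\le C(1+h^3|f|)$. This is impossible for small $h$ and large $|f|$. ∎

For white noise of unit variance, $h^2\hat a$ has variance $\|W\|^2$. Among all estimators this is minimized by the least-squares estimator $W_N^{\rm LS}$ [8], whose weights are quadratic in $j$. It satisfies

$$\|W_N^{\rm LS}\|^2=\frac{720}{(N-1)N(N+1)(N+2)(N+3)},\qquad |w_j^{\rm LS}|\le CN^{-3}. \tag{5}$$

In this unit, define

$$\mathcal V(W)=\frac{\|W\|^2}{\|W_N^{\rm LS}\|^2},\qquad \mathcal J(W)=\sup_{\mu\in I}\frac{\|(1-z)^2T_\mu\|^2}{\|W_N^{\rm LS}\|^2}. \tag{6}$$

The first quantity measures the noise in the estimate. The second measures the noise in the second difference of the true position once the inner loop is closed.

Throughout, assume $A:=\bar\mu N\ge2$, and put

$$\kappa_*=\min(\kappa,A),\qquad \lambda=4+\ln(A/\kappa_*),\qquad \Omega=\lambda^2\sqrt{\kappa_*}. \tag{7}$$

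The number $\Omega$ is nondecreasing in $\kappa$, and $16\le\Omega\le16\sqrt A$. The next proof shows that the loop gain must stay above one up to a frequency scale of order $\Omega/N$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, if a weakly admissible estimator $W$ exists, then $\Omega<1600N$ and*

$$\mathcal V(W)\ge1+c\,\frac{\Omega^7}{A^2}-\frac C\Omega,\qquad \mathcal J(W)\ge c\,\Omega^5 . \tag{8}$$

*Proof.* Let $\ell=\bar\mu F/(1-z)$. By weak admissibility, $\ell$ omits $[-\kappa_*,-1]$ on $\mathbb D$. Since $\ell(0)=0$, we have $\ell>-1$ on $[0,1)$.

**(1) The finite window forces a large gain near $z=1$.** For $|\xi|\ge1$ and $0\le r<1$ we have $|r-\xi|\ge\frac{1+r}2|1-\xi|$, as in [14]. Apply this to each zero of $P_\mu$ with $\mu=\bar\mu/\kappa_*$, and use $P_\mu(1)=\mu$. With $x=N(1-r)$, this gives

$$1+\frac{\ell(r)}{\kappa_*}=\frac{P_\mu(r)}{1-r}\ge\frac{\mu}{1-r}\Big(\frac{1+r}2\Big)^N\ge\frac{e^{\lambda-4-x}}{x}. \tag{9}$$

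Taking $r=0$ shows that $\lambda<100N$, so $r_1:=1-\lambda/(100N)$ lies in $(0,1)$. For $r\ge r_1$, the right side of (9) is at least $100e^{0.99\lambda-4}/\lambda$. This is at least $2e^{\lambda/2}$ because $\lambda\ge4$. Hence $\ell\ge\kappa_*e^{\lambda/2}$ on $[r_1,1)$.

**(2) Robustness prevents the gain from falling quickly.** The function

$$g(x)=\operatorname{Re}\operatorname{arcosh}\frac{\kappa_*+1+2x}{\kappa_*-1}$$

is positive and harmonic off $[-\kappa_*,-1]$, and it increases on $(-1,\infty)$. So $g\circ\ell$ is positive and harmonic on $\mathbb D$. Step (1) gives $g(\ell(r_1))\ge\lambda/2$. For $0\le r\le r_1$, Harnack's inequality yields

$$g(\ell(r))\ge\frac{(1-r_1)(1+r)}{(1+r_1)(1-r)}\cdot\frac\lambda2\ge\frac{\lambda^2}{400N(1-r)}.$$

Also $\cosh g(1)\le1+8/\kappa_*$, so $g(1)\le4/\sqrt{\kappa_*}$. Together with Step (1), this proves

$$\ell(r)\ge1\quad\text{whenever } 0\le r<1 \text{ and } 1-r\le\eta:=\frac{\Omega}{1600N}. \tag{10}$$

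Since $\ell(0)=0$, it follows that $\eta<1$.

**(3) Evaluation at $r=1-\eta$.** The Cauchy–Schwarz inequality gives $\|G\|\ge\sqrt\eta\,|G(r)|$ for every $G$ analytic in $\mathbb D$. By (10), $T_{\bar\mu}(r)=\ell(r)/(1+\ell(r))\ge\frac12$. Hence $\|(1-z)^2T_{\bar\mu}\|\ge\eta^{5/2}/2$, which proves the bound on $\mathcal J$.

Next,

$$W(r)=\frac{2\eta^3\ell(r)}{\bar\mu\, r(1+r)}\ge\frac{\eta^3}{\bar\mu},$$

while $|W_N^{\rm LS}(r)|\le C/(N^3\eta)$ by (5). Therefore

$$N^{5/2}\|W-W_N^{\rm LS}\|\ge c\,\Omega^{7/2}/A-C\,\Omega^{-1/2}.$$

The weights of $W-W_N^{\rm LS}$ annihilate quadratics, so they are orthogonal to those of $W_N^{\rm LS}$. The bound on $\mathcal V$ now follows from Pythagoras' theorem and $(x-y)_+^2\ge x^2/2-y^2$. ∎

### B. Chebyshev-Shaped Least-Squares Estimator

The proposed loop has three factors. One keeps the loop away from the forbidden segment, one reproduces the least-squares magnitude response, and one supplies the roll-off. The following lemmas prepare them.

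For an integer $d\ge2$ and $0<\psi_0\le\frac12$, put $\rho=1-1/d$ and

$$\phi(z)=\frac2{d+1}\sum_{j=0}^{d-1}\Big(1-\frac jd\Big)z^j,\qquad \psi(z)=\psi_0+(1-\psi_0)\frac{\phi(\rho z)}{\phi(\rho)}. \tag{11}$$

Write $X=1+d\zeta$ and $\gamma=\operatorname{Re}\psi/|\psi|$.

**Lemma 2.** *On $\overline{\mathbb D}$ we have $|\psi|\le\psi(1)=1$ and*

$$|\psi|\le\psi_0+\frac{130}X,\qquad \operatorname{Re}\psi\ge\psi_0+\frac1{52X^2}. \tag{12}$$

*Consequently, with $c$ absolute,*

$$\gamma\ge c\Big(\psi_0X+\frac1X\Big)\ \text{ if }X\le\frac1{\psi_0},\qquad |\psi|\le131\psi_0\ \text{ if }X\ge\frac1{\psi_0}. \tag{13}$$

*Proof.* The coefficients of $\phi(\rho z)$ are positive and decreasing. Their sum is at most $1$, and the first is $2/(d+1)$. Hence $|\phi(\rho z)|\le1$ and $\zeta|\phi(\rho z)|\le4/d$, so $|\phi(\rho z)|\le5/X$.

On the unit circle, $\operatorname{Re}\phi\ge0$ by positivity of the Fejér kernel, and $\operatorname{Re}\phi(e^{i\theta})\ge\frac12$ for $|\theta|\le1/d$. On this arc $|e^{i\theta}-\rho z|\le2X/d$. Also $1-|\rho z|^2\ge1/d$. Poisson's formula therefore gives $\operatorname{Re}\phi(\rho z)\ge1/(8\pi X^2)$. In particular $\frac1{26}\le\phi(\rho)\le1$, and all claims follow. ∎

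For odd $m$, let $S_m(x)=\sinh(m\operatorname{arsinh}x)$. This is a rotated Chebyshev polynomial of degree $m$ with nonnegative coefficients. We shall also use the elementary bound

$$|t+ye^{2i\varphi}|=|te^{-i\varphi}+ye^{i\varphi}|\ge(t+y)|\cos\varphi|,\qquad t,y\ge0. \tag{14}$$

**Lemma 3.** *If $\operatorname{Re}x>0$, then $m\operatorname{Re}x\le|S_m(x)|\le S_m(|x|)\le\sinh(m|x|)$. Moreover, for $0\le t\le\frac18$,*

$$|t+S_m(x)^2|\ge\frac{\operatorname{Re}x}{3|x|}\,\big(t+|S_m(x)|^2\big). \tag{15}$$

*Proof.* Write $x=\sinh(\sigma+i\omega)$ with $\sigma>0$. Then $\sinh m\sigma\ge m\sinh\sigma\ge m\operatorname{Re}x$, and $|S_m|^2=\sinh^2m\sigma+\sin^2m\omega$. This proves the lower bound on $|S_m|$. The upper bounds follow from the signs of the coefficients.

If $|S_m|\ge\frac12$, then $|S_m|^2\ge2t$, and (15) follows from the triangle inequality. Otherwise $|\cos m\omega|\ge\sqrt3/2$, so

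$$|\operatorname{Re}S_m|=\sinh m\sigma\,|\cos m\omega|\ge\tfrac{\sqrt3}2m\operatorname{Re}x.$$

In that case also $|S_m|\le\min(\frac12,\sinh m|x|)\le2m|x|$. Now apply (14) with $\varphi=\arg S_m$. ∎

Let $D_p(z)=p^{-1}\sum_{j<p}z^j$ be the moving average. On $\overline{\mathbb D}$ it satisfies $|D_p|\le\min(1,2/(p\zeta))$ and $|D_p-1|\le p\zeta$.

Fix $0<\varepsilon\le\frac1{24}$, and suppose that $\varepsilon N\ge2$. From now on, constants may depend on $\varepsilon$. Put $n=\lfloor(1-12\varepsilon)N\rfloor$ and $p=\lfloor\varepsilon N\rfloor$, and write $W_n^{\rm LS}=(1-z)^2K_n^{\rm LS}$.

For $\beta>0$, the Fejér–Riesz theorem gives a real polynomial $\Pi$ of degree at most $n-2+5p$, with no zero in $\overline{\mathbb D}$, such that

$$|\Pi|^2=\zeta^2+\beta^2|K_n^{\rm LS}D_p^5|^2\ \text{ on }|z|=1,\qquad \Pi(1)=\beta. \tag{16}$$

**Lemma 4.** *Let $m\ge4$ and $N\beta\le C_1m^4$, where $C_1$ is an absolute constant. Then $E=\Pi/(1-z)$ satisfies $|E|\ge1$ on $\overline{\mathbb D}\setminus\{1\}$. At every point of $\overline{\mathbb D}$ with $N\zeta\ge m$,*

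$$|E-1|\le\frac{C\sqrt m}{N\zeta}.$$

*Proof.* On the circle, $U:=\ln|E|=\frac12\ln(1+|Y|^2)\ge0$, where

$$Y=\frac{\beta Q}{(1-z)^8},\qquad Q=p^{-5}(1-z^p)^5W_n^{\rm LS}.$$

The function $E$ is outer and $E(0)>0$. Hence

$$\ln E=\mathcal H[U]:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,U\,d\theta,$$

and in particular $|E|\ge1$.

By (5) and Bernstein's inequality, $|Q|\le CN^{-7}$ and $|Q'|\le CN^{-6}$ on the circle. So $|Y|\le Cm^4(N\zeta)^{-8}$, and the same bound holds for $|Y'|/N$ when $N\zeta\ge1$. It follows that

$$\int U\,d\theta\le\frac{C\sqrt m}N,\qquad U+\frac{|U'|}N\le\frac C{(N\zeta)^8}\ \text{ for }N\zeta\ge\frac m4,$$

where $U'=dU/d\theta$.

Split $U=U_1+U_2$ by a piecewise linear cutoff in $\zeta$, so that $U_1$ vanishes for $N\zeta\ge m/2$ and $U_2$ vanishes for $N\zeta\le m/4$. A point $z$ with $N\zeta\ge m$ has distance at least $\zeta/2$ from the support of $U_1$. Hence $|\mathcal H[U_1](z)|\le C\sqrt m/(N\zeta)$.

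For the second part, set $G=(1-e^{i\theta})U_2$. Then $N|G|+|G'|\le C/(1+N|\theta|)$. Apply Cauchy–Schwarz to its Fourier coefficients, separately for $|j|\le N$ and $|j|>N$:

$$\sum_j|\hat G_j|\le C\big(N^{1/2}\|G\|_{L^2}+N^{-1/2}\|G'\|_{L^2}\big)\le C/N.$$

The Taylor coefficients of $(1-z)\mathcal H[U_2]$ equal $2\hat G_j$ for $j\ge2$. The first two are at most $C\int U\,d\theta$ in modulus. Thus $|\mathcal H[U_2]|\le C\sqrt m/(N\zeta)$ as well. Exponentiating the resulting bound on $\ln E$ completes the proof. ∎

The roll-off factor, which also contains the hold and one sample of delay, is

$$H=\tfrac12z^2(1+z)D_b^4,\qquad b=\lfloor c_1\psi_0d\rfloor . \tag{17}$$

For $b\ge1$ we have $|H-1|\le7b\zeta\le7c_1\psi_0X$. By (13), the absolute constant $c_1\le1$ can be chosen so that

$$|H-1|\le\gamma/20\qquad\text{for }X\le1/\psi_0. \tag{18}$$

Let $\lambda_0$ be a large constant depending only on $\varepsilon$. As before, write $\ell=\bar\mu F/(1-z)$. The estimator is defined as follows.

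**Wide inertia range ($\lambda\le\lambda_0$).** Take $d=\lfloor N/2\rfloor$, $\psi_0=1/(25\sqrt A)$ and

$$W=z(1-z)^2\psi D_b^4,\qquad\text{so that}\qquad \ell=\frac{\bar\mu\psi}{1-z}\,H. \tag{19}$$

**Narrow inertia range ($\lambda>\lambda_0$).** Here $\kappa=\kappa_*$. Let $m$ be the largest odd integer with $8\kappa m^4S_m(1)^2\le A$. Put

$$d=\Big\lfloor\frac{\varepsilon N}m\Big\rfloor,\qquad \psi_0=\frac{10^{-4}}{m\sqrt\kappa},\qquad \beta=\frac{\bar\mu}{8\kappa S_m(1)^2},\qquad v=S_m(\psi),$$

and take

$$W=\frac{8\kappa}{\bar\mu}\,z(1-z)^2\,\Pi\,D_b^4\,v^2,\qquad\text{so that}\qquad \ell=8\kappa v^2EH. \tag{20}$$

Both designs satisfy $K(1)=1$. They also have $w_0=0$, so they use only delayed positions, as in [5].

### C. Comparison with Existing Estimators

The three-point difference, $K=1$, is stable exactly for $0<\mu<2$, but its variance is $6$. At the other extreme, the degree-two algebraic estimator used in [5] is a least-squares differentiator [6], [7], and its sampled counterpart is $W_N^{\rm LS}$. Its symmetry severely restricts $\mu$.

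**Lemma 5.** *Let $w_j=w_{N-j}$ and $K=\sum_jk_jz^j$, and put $\tilde K=\sum_jk_j\cos\frac{\pi(2j-N+2)}{2N}$. If $P_\mu$ has no zero in $\mathbb D$, then $\mu\tilde K\le2\tan\frac\pi{2N}$.*

*Proof.* By symmetry, $P^*:=z^{N+1}P_\mu(1/z)=\mu F-z^N(1-z)$. Since $P_\mu$ has no zero in $\mathbb D$, we have $|P^*|\le|P_\mu|$ there. With $L=\mu F/(1-z)$, this reads $|L-z^N|\le|L+1|$. At $z=re^{i\pi/N}$ it gives $\operatorname{Re}L\ge-(1+r^N)/2$. Let $r\to1$ and use $L(e^{i\pi/N})=-\frac12\mu\tilde K\cot\frac\pi{2N}$. ∎

For $W_N^{\rm LS}$, the coefficient $k_j$ is proportional to $(j+1)(j+2)(N-1-j)(N-j)$. Hence

$$\tilde K\to\int_0^130x^2(1-x)^2\sin\pi x\,dx=\frac{120(12-\pi^2)}{\pi^5}>0.835.$$

So for large $N$, every $\mu>3.8/N$ produces a zero in $\mathbb D$. This includes exact knowledge of the inertia, $\mu=1$. The conclusion survives an extra sample of delay, as is seen by padding the weights with a zero at each end. By Lemma 1(ii), neither the outer gains nor the switching term restores boundedness under fast sampling.

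## III. Stability and Parameter Selection

### A. Stability and Noise Analysis

**Theorem 2.** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $A\ge2$, $2\le\kappa\le\infty$ and $\Omega\le c_\varepsilon N$, then there is an admissible estimator with $w_0=0$ and*

$$\mathcal V(W)\le1+\varepsilon+C_\varepsilon\frac{\Omega^7}{A^2},\qquad \mathcal J(W)\le C_\varepsilon\Omega^5. \tag{21}$$

*Proof.* It suffices to prove (21) for $\varepsilon\le\frac1{24}$ with $1+\varepsilon$ replaced by $1+C'\varepsilon$, where $C'$ is absolute. We choose $\lambda_0$ large in terms of $\varepsilon$, and then $c_\varepsilon$ small.

**(1) Sizes and degrees.** In (19) we have $\Omega\asymp\sqrt A$. In (20) we have $m\asymp\lambda$, so $m$ is as large as we wish if $\lambda_0$ is large. Since $S_{m+2}(1)\le7S_m(1)$, maximality of $m$ gives $m^4\le N\beta\le C_1m^4$, and Lemma 4 applies.

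In both designs, a small $c_\varepsilon$ ensures $\varepsilon N\ge2$, $d\ge2$, $b\ge1$ and

$$b\asymp\psi_0d\asymp N/\Omega.$$

The degree of $W$ is at most $d+4b\le N$ in (19). In (20) it is at most $n+5p+4b+2md\le n+11\varepsilon N\le N$.

**(2) A sufficient condition.** Put $t=\bar\mu/\mu\ge1$ for $\mu\in I$, so that $T_\mu=\ell/(t+\ell)$. We shall prove that on $\overline{\mathbb D}\setminus\{1\}$,

$$|t+\ell|\ge\frac\gamma7\,(t+|\ell|)\qquad\text{if }X\le1/\psi_0, \tag{22}$$

$$|\ell|\le\tfrac12|H|\qquad\text{if }X\ge1/\psi_0. \tag{23}$$

Since $|H|\le1$ and $P_\mu(1)=\mu\ne0$, these bounds imply admissibility.

They also control $\mathcal J$. In the first region $b\zeta\le1$, and $|T_\mu|\le7/\gamma\le C/(b\zeta)$ by (13). In the second region $|T_\mu|\le|H|\le|D_b|^4$. Thus

$$|T_\mu|\le C\min\{(b\zeta)^{-1},(b\zeta)^{-4}\}.$$

Integration gives $\|(1-z)^2T_\mu\|^2\le Cb^{-5}$, that is, $\mathcal J\le C\Omega^5$.

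To verify (22) at a point, it is enough to write $\ell=R\ell_0$ with

$$|t+\ell_0|\ge\frac\gamma3(t+|\ell_0|),\qquad |R-1|\le\frac\gamma6. \tag{24}$$

Indeed, (24) gives $|t+\ell|\ge\frac\gamma6(t+|\ell_0|)$ and $|\ell|\le\frac76|\ell_0|$.

**(3) The design (19).** Take $\ell_0=\bar\mu\psi/(1-z)$ and $R=H$. We have

$$|\arg\ell_0|\le\pi/2+\arccos\gamma\le\pi-\gamma.$$

Since $\sin(\gamma/2)\ge\gamma/3$, (14) and (18) give (24) for $X\le1/\psi_0$.

If $X\ge1/\psi_0$, then $\zeta\ge1/(2\psi_0d)$. By (13), $|\ell|\le131A\psi_0^2|H|\le|H|/2$, which is (23).

Finally, $|W|\le\zeta^2(\psi_0+130/(d\zeta))|D_b|^4$ on the circle. Hence

$$\|W\|^2\le C(\psi_0^2b^{-5}+d^{-2}b^{-3})\le CA^{3/2}N^{-5}\le C\,\Omega^7A^{-2}N^{-5}.$$

**(4) Stability of the design (20).** There are three cases.

**Case (i):** $N\zeta\le m$. Then $X\le2$, so (12) and Lemma 3 give $|v|\ge m/208\ge1$. Also $|E|\ge1$, and $|H|\ge\frac12$ by (18). Hence $|\ell|\ge4\kappa\ge4t$, which implies (22).

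**Case (ii):** $N\zeta\ge m$ and $X\le1/\psi_0$. Here $X\le2N\zeta/m$. By Lemma 4 and (13), for large $m$,

$$|E-1|\le\frac C{\sqrt m\,X}\le\frac\gamma{20}.$$

Together with (18), this gives $|EH-1|\le\gamma/6$. Lemma 3, applied with $t/(8\kappa)\le\frac18$, gives the first part of (24) for $\ell_0=8\kappa v^2$. So (22) holds.

**Case (iii):** $X\ge1/\psi_0$. Then $N\zeta\ge m$, so $|E|\le2$ for large $m$. Moreover $|v|\le\sinh(131m\psi_0)\le0.02/\sqrt\kappa$. This proves (23).

**(5) Variance of the design (20).** On the circle, (16) gives $\zeta^2|\Pi|\le\zeta^3+\beta|W_n^{\rm LS}|$. Since $|v|\le S_m(1)$, the choice of $\beta$ yields

$$|W|\le|W_n^{\rm LS}|+Z,\qquad Z=\frac{8\kappa}{\bar\mu}\,\zeta^3|v|^2|D_b|^4\le\frac N{m^4}\,\zeta^3\frac{|v|^2}{S_m(1)^2}.$$

We integrate $Z^2$ over three regions.

- Where $X\le1000$, we have $\zeta\le Cm/N$. The contribution is at most $CN^2m^{-8}(m/N)^7=C/(mN^5)$.
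- Where $1000\le X\le m$, (12) gives $|\psi|\le\frac14$. Hence $|v|^2/S_m(1)^2\le Ce^{-m}$. Since $\zeta\le Cm^2/N$, the contribution is again at most $C/(mN^5)$.
- Where $X\ge m$, we have $m|\psi|\le131$, so $|v|\le Cm|\psi|$. By (12), $\kappa|v|^2\le C(1+(b\zeta)^{-2})$. The contribution is at most
$$C\bar\mu^{-2}\int(\zeta^6+b^{-4}\zeta^2)|D_b|^8\,d\theta\le C\bar\mu^{-2}b^{-7}\le C\,\Omega^7A^{-2}N^{-5}.$$

Therefore

$$\|W\|\le\|W_n^{\rm LS}\|+CN^{-5/2}\big(m^{-1/2}+\Omega^{7/2}/A\big).$$

By (5), $\|W_n^{\rm LS}\|\le(1+C'\varepsilon)\|W_N^{\rm LS}\|$ with $C'$ absolute. The constant $C$ does not depend on $\lambda_0$, so we may arrange $Cm^{-1/2}\le\varepsilon$. Squaring, with $(x+y)^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})y^2$, completes the proof. ∎

Let $\mathcal V_*$ and $\mathcal J_*$ be the infima of $\mathcal V$ and $\mathcal J$ over admissible estimators.

**Corollary 1.** *Fix $\bar\mu>0$, let $N\to\infty$, and let $\kappa=\kappa_N\in[2,\infty]$ be arbitrary. Then*

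$$\mathcal V_*\asymp1+\frac{\Omega^7}{N^2},\qquad \mathcal J_*\asymp\Omega^5,$$

*and one estimator attains both orders. Moreover,*

$$\mathcal V_*\to1\iff\kappa_N=o\!\left(\frac{N^{4/7}}{\ln^4N}\right).$$

*Proof.* We have $c\ln^2N\le\Omega\le16\sqrt{\bar\mu N}$. So Theorem 2 applies for every fixed $\varepsilon$ and large $N$, and the term $C/\Omega$ in (8) tends to zero. This gives the two orders. It also shows that $\mathcal V_*\to1$ exactly when $\Omega=o(N^{2/7})$.

For $\kappa=sN^{4/7}/\ln^4N$ with fixed $s>0$, (7) gives $\Omega\sim\frac9{49}\sqrt s\,N^{2/7}$. Monotonicity of $\Omega$ in $\kappa$ finishes the proof. ∎

### B. Selection of Parameters

The required accuracy fixes $\hat{\mathbf M}$ and hence $\bar\mu$. The range of payloads and configurations fixes $\kappa$. For fixed $\bar\mu$, the table lists the least variances as $N\to\infty$, in units of the position-noise variance divided by $h^4$. Entries without a constant are orders of magnitude.

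| Inertia range | Estimator variance | Closed-loop acceleration variance |
|---|---|---|
| $\kappa\ge2$ fixed | $(720+o(1))N^{-5}$ | $N^{-5}\ln^{10}N$ |
| $\kappa=N^\vartheta$, $0<\vartheta<4/7$ | $(720+o(1))N^{-5}$ | $N^{5\vartheta/2-5}\ln^{10}N$ |
| $\kappa=N^\vartheta$, $4/7\le\vartheta<1$ | $N^{7\vartheta/2-7}\ln^{14}N$ | $N^{5\vartheta/2-5}\ln^{10}N$ |
| $N\le\kappa\le\infty$ | $N^{-7/2}$ | $N^{-5/2}$ |

Taking $\bar\mu=2$ in the last row shows that the whole classical range $0<\mu<2$ can be kept, and that the best possible estimator variance then has order $N^{-7/2}$. An admissible estimator with a smaller order of variance must be conditionally stable: it loses stability at some smaller value of $\mu$. This matters when actuator saturation can reduce the effective gain.

The last column shows that the estimator variance alone understates the cost of robustness. Even where the estimate is as quiet as least squares, the closed loop is noisier by an unbounded factor.

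The constants in Section II-B were chosen to keep the proofs short. They are very conservative, and no claim is made about performance at short windows. The constants in Lemma 1 also depend on the estimator, so $h$ is to be selected after $N$.

## IV. Conclusion

For sampled TDC with a fixed linear acceleration estimator that is exact on quadratics, matching bounds have been obtained for the noise in the estimate and in the closed inner loop. With $\bar\mu$ fixed and the window long, the least-squares variance is asymptotically compatible with robust stability exactly when $\kappa=o(N^{4/7}/\ln^4N)$, although the least-squares estimator itself is then unstable. Keeping the entire classical inertia range raises the optimal variance from order $N^{-5}$ to order $N^{-7/2}$. The lower bounds do not cover nonlinear or time-varying estimators, or controllers that identify the inertia online. The sharp constants above the threshold remain open.
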